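# Global Exact Retrieval in Sparse and Structured Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Hopfield networks can return a stored pattern with zero error. Santos et al. (2024) proved this for queries near a pattern whose separation exceeds the margin of a Fenchel-Young loss. We determine how much separation is needed for exact retrieval from *every* query. For each sparse entmax or normmax transformation and each dimension, we compute the sharp threshold above which the patterns are the only local minima of the energy. Above it, the update with arbitrarily small noise almost surely reaches a pattern in finitely many steps. For sparsemax, and for $\alpha$-entmax with $\alpha\ge3$, the threshold is the margin itself. For $\alpha$-entmax with $\alpha<2$ it grows like $D^{2-\alpha}$, and for $\alpha$-normmax like $D^{1/\alpha}$. Both orders are also attained by exponentially many random patterns. We extend the global guarantee to SparseMAP.

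## 1 Introduction

An associative memory should have the stored patterns as attractors, and no other attractors. The theory of modern Hopfield networks (Ramsauer et al., 2021; Hu et al., 2023) mostly addresses the first requirement. Santos et al. (2024) met it in a strong form. In their Hopfield-Fenchel-Young (HFY) networks, a well-separated pattern is recovered **exactly** from any nearby query, and exponentially many patterns can be stored in this way.

That theorem is local. A query far from all patterns might converge to a **spurious attractor**, which mixes several of them. The same authors observed such mixtures experimentally, more often with some transformations than with others. To our knowledge, no condition excluding them in HFY networks was known.

We find the sharp condition. Our contributions are:

- We compute the **global margin**, the least separation that excludes all spurious local minima, for all sparse entmax and normmax transformations. Above it, exact retrieval holds from **every query** under arbitrarily small noise (§3.1).
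- For sparsemax with random patterns, we prove that the **noise-free** update retrieves a pattern exactly from almost every query (§3.2).
- We show that global retrieval is compatible with **exponential capacity**. When the global margin grows with the dimension, we prove that random patterns exhibit the same growth, up to a constant factor (§3.3).
- We give a global guarantee for **structured** networks. For $k$-subsets, its hypothesis does not depend on $k$ (§4).

**Notation.** The probability simplex is $\triangle_N$, with vertices $e_i$. The rows of $X\in\mathbb R^{N\times D}$ are the patterns $x_1,\dots,x_N$, with $N\ge2$. We write
$$M=\max_i\|x_i\|,\qquad \Delta=\min_{i\ne j}x_i^\top(x_i-x_j),$$
and call $\Delta$ the separation. A vector $v$ is *zero-sum* if $\mathbf 1^\top v=0$.

## 2 Background

### 2.1 Hopfield-Fenchel-Young Networks

Let $\Omega$ be continuous and strictly convex on $\triangle_N$, with conjugate $\Omega^*$, and let $\hat y_\Omega(\theta)=\arg\max_{y\in\triangle_N}\theta^\top y-\Omega(y)$. At inverse temperature $\beta>0$, the HFY energy (up to a constant) and the update map are
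$$E(q)=\tfrac12\|q\|^2-\beta^{-1}\Omega^*(\beta Xq),\qquad T(q)=X^\top\hat y_\Omega(\beta Xq).$$
Since $\nabla E(q)=q-T(q)$, the stationary points of $E$ are the fixed points of $T$. We consider two families, both with $\alpha>1$:

- **$\alpha$-entmax** (Peters et al., 2019), with $\Omega(y)=(\|y\|_\alpha^\alpha-1)/(\alpha(\alpha-1))$. The case $\alpha=2$ is sparsemax.
- **$\alpha$-normmax** (Blondel et al., 2020), with $\Omega(y)=\|y\|_\alpha-1$.

### 2.2 Margins and Local Exact Retrieval

Both families have a **margin** $m$: one has $\hat y_\Omega(\theta)=e_i$ if and only if $\theta_i-\max_{j\ne i}\theta_j\ge m$. Its value is $1/(\alpha-1)$ for entmax and $1$ for normmax (Blondel et al., 2020, Prop. 7).

Santos et al. (2024, Prop. 2) deduced two facts. First, if $\Delta>0$, then all patterns are stationary if and only if $\beta\Delta\ge m$. Second, if
$$\Delta\ge m/\beta+2M\epsilon, \tag{1}$$
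then $T(q)=x_i$ whenever $\|q-x_i\|\le\epsilon$. Their Proposition 3 shows that exponentially many patterns on a sphere can satisfy (1).

## 3 Global Exact Retrieval

### 3.1 The global margin

We call a local minimum of $E$ **spurious** if it is not a pattern. We call a stationary point $q$ a **strict saddle** if $E(q+tw)\le E(q)-t^2$ for some vector $w$ and all small $|t|$.

A deterministic iteration started at a saddle stays there, so a statement about all queries needs some perturbation. We apply the $\epsilon$-perturbation of (1) at each step.

**Definition 1 (Global exact retrieval).** Let $q^{(t+1)}=T(q^{(t)}+\xi^{(t)})$, with the $\xi^{(t)}$ independent and uniform in the ball of radius $\epsilon>0$. The network is **globally exact at level $\epsilon$** if, for every $q^{(0)}\in\mathbb R^D$, there are almost surely an index $i$ and a finite time $t_0$ such that $q^{(t)}=x_i$ for all $t\ge t_0$.

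The retrieval error is thus eventually zero although the noise persists.

At the center of $\triangle_n$, the Hessian of $\Omega$ restricted to zero-sum vectors is $\lambda_n$ times the identity, where
$$\lambda_n=n^{2-\alpha}\ \text{ (entmax)},\qquad \lambda_n=(\alpha-1)n^{1/\alpha}\ \text{ (normmax)}.$$

**Definition 2 (Global margin).** For $r\ge1$, let $\kappa_r=\max\{m,\lambda_2,\dots,\lambda_{r+1}\}$.

| Transformation | Margin $m$ | Global margin $\kappa_r$ |
|---|---|---|
| entmax, $1<\alpha<2$ | $1/(\alpha-1)$ | $\max\{1/(\alpha-1),\,(r+1)^{2-\alpha}\}$ |
| sparsemax | $1$ | $1$ |
| entmax, $2<\alpha<3$ | $1/(\alpha-1)$ | $2^{2-\alpha}$ |
| entmax, $\alpha\ge3$ | $1/(\alpha-1)$ | $1/(\alpha-1)$ |
| normmax, $\alpha>1$ | $1$ | $\max\{1,\,(\alpha-1)(r+1)^{1/\alpha}\}$ |

Our main result, proved in App. C.1, holds for any number of patterns and does not require equal norms.

**Proposition 1 (Sharp threshold for global exact retrieval).** *Consider entmax or normmax with $\alpha>1$. Let the patterns lie in an affine subspace of dimension $r$; one may always take $r=\min\{D,N-1\}$. If $\beta\Delta>\kappa_r$, then:*

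1. *The local minima of $E$ are exactly the patterns. Every other stationary point is a strict saddle.*
2. *The network is globally exact at every level $\epsilon>0$ satisfying (1). The retrieval time has an exponential tail, uniformly in $q^{(0)}$.*

*The threshold cannot be lowered. For every $r\ge1$ and $0<b<\kappa_r$, there are patterns of equal norm in $\mathbb R^r$ with $\beta\Delta=b$ for which $E$ has a spurious minimum and global exactness fails at all small levels.*

For sparsemax, and for entmax with $\alpha\ge3$, we have $\kappa_r=m$. Condition (1), previously known to give local retrieval, therefore gives global retrieval with **no additional assumption**. These are the only members of the two families for which this is true in every dimension. For example, $1.5$-entmax has $\kappa_r=m$ only when $r\le3$, and $2$-normmax has $\kappa_r=\sqrt{r+1}>m$ for every $r$.

The main step of the proof shows that regular simplices are the worst case (App. B). It combines two consequences of stability. One comes from moving a mixture toward its heaviest pattern. The other bounds the trace of a weighted covariance matrix by its rank. The second is the reason that $\kappa_r$ depends only on the dimension, even for mixtures of exponentially many patterns.

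### 3.2 Retrieval without noise

Without noise, an open set of queries can land on a saddle. Take the four patterns $(\pm4,0,3)$ and $(0,\pm3,4)$, and any $\beta>m$. A score at least $m$ below the maximum receives zero weight (App. A). Hence queries near $(0,0,-1)$ are sent to $(t,0,3)$ with $t$ small, and then to the fixed point $(0,0,4)$. For sparsemax, such configurations have probability zero.

**Proposition 2 (Noise-free retrieval).** *Consider the iteration $q^{(t+1)}=T(q^{(t)})$.*

1. *Under the hypothesis of Proposition 1, every orbit either reaches a pattern in finitely many steps or accumulates only at strict saddles.*
2. *Take sparsemax, $D\ge3$, and independent patterns uniform on the sphere of radius $M$. Almost surely on the event $\beta\Delta>1$, every query outside a countable union of hyperplanes reaches a pattern in finitely many steps.*

The proof is in App. C.2. Up to a null set, $\beta\Delta>1$ is the event that all patterns are stationary. So a random sparsemax network that stores its patterns also retrieves one of them exactly from almost every query.

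### 3.3 Storage capacity

**Proposition 3 (Storage capacity with global retrieval).** *Let the patterns be independent and uniform on the sphere of radius $M$ in $\mathbb R^D$, with $D\ge2$.*

1. *Suppose $\beta M^2\ge\kappa_D$, and let $\phi=\arccos(1-\kappa_D/(\beta M^2))$. If $N\le2\sqrt p\,(\sin\phi)^{-(D-1)/2}$, then both conclusions of Proposition 1 hold with probability at least $1-p$.*
2. *Take entmax with $1<\alpha<2$, or normmax with $\alpha>1$. Fix $R>0$ and let $N=\lceil e^{RD}\rceil$. There are $c,C>0$, depending only on the transformation and on $R$, such that the following hold with probability tending to one as $D\to\infty$. Here $\beta$ may depend on $D$.*
   - *If $\beta M^2\ge C\kappa_D$, both conclusions of Proposition 1 hold.*
   - *If $C\le\beta M^2\le c\kappa_D$, there is a spurious minimum, and global exactness fails at all sufficiently small levels.*

The proof is in App. C.3. Part 1 combines Proposition 1 with a standard union bound. For entmax with $\alpha\ge2$, it gives exponential capacity with global retrieval at fixed $\beta M^2>\kappa_D$. When $\kappa_D=m$, nothing is lost in the exponent: the base $1/\sin\phi$ exceeds the base $\zeta<1/\phi$ in the local result of Santos et al. (2024, Prop. 3).

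Part 2 shows that the dimension dependence in the table is typical. At exponential load, spurious minima disappear only when $\beta M^2$ reaches the order $D^{2-\alpha}$ for entmax with $\alpha<2$, and the order $D^{1/\alpha}$ for normmax.

## 4 Structured Hopfield Networks

Let $\mathcal Y\subseteq\{0,1\}^N$ be a set of structures. SparseMAP with unary scores (Niculae et al., 2018) replaces $\triangle_N$ by $\mathrm{conv}(\mathcal Y)$ and uses $\Omega(y)=\frac12\|y\|^2$. The objects to be retrieved are the **pattern associations** $X^\top y$ with $y\in\mathcal Y$.

**Proposition 4 (Global structured retrieval).** *Suppose that $\beta\|X^\top(y-y')\|^2>\|y-y'\|^2$ for every edge $[y,y']$ of $\mathrm{conv}(\mathcal Y)$. Then every local minimum of $E$ is a pattern association. For all small $\epsilon>0$ and every query, the noisy iteration almost surely reaches an association in finite time and stays there.*

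The proof is in App. C.4. Santos et al. (2024, Prop. 5) obtain stationarity of $X^\top y$ from the condition
$$\beta\min_{y'\ne y}y^\top XX^\top(y-y')\ge\tfrac12\max_{y'}\|y-y'\|^2 .$$
If this holds strictly for all structures, adding the inequalities for $y$ and $y'$ gives our hypothesis.

For $k$-subsets, the edge directions are $e_i-e_j$, so it suffices that $\beta\|x_i-x_j\|^2>2$ for all $i\ne j$, whatever $k$ is. This weaker condition excludes fractional mixtures as local minima. It does not assert that every association is stationary.

## 5 Related Work

The closest work is that of Santos et al. (2024) and its journal extension (Santos et al., 2025), whose exact retrieval guarantees concern queries satisfying a margin condition. Hu et al. (2023) relate the limit points of the sparsemax dynamics to stationary points of the energy. Hu et al. (2024) connect optimal capacity with spherical codes. For softmax, Lucibello and Mézard (2024) study capacity and basins for random patterns, Villatoro (2026) certifies parts of the basins, and Schimmenti and Ciarchi (2026) analyze stability through a dual functional on the simplex. Our question differs from these in asking for the sharp condition under which no other attractor exists.

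Regular simplices are a known source of extra modes, both in Gaussian mixtures (Edelsbrunner et al., 2013) and in Epanechnikov memories (Balasubramanian and Shi, 2026). Our sharpness example uses the same idea. What is new is the matching bound for all configurations, and the lower bound for random patterns.

Several tools are borrowed. Passing from $E$ to a function of the weights is the duality of Toland (1978). Using curvature along edges to exclude fractional optima is the principle behind pipage rounding (Ageev and Sviridenko, 2004). Avoidance of saddles through noise or random initialization appears in Pemantle (1990) and Lee et al. (2016). Here $T$ is not invertible and need not be smooth, so we argue directly. Weighting a second moment computation follows Achlioptas and Peres (2004).

## 6 Conclusions

The margin decides whether the patterns are attractors, and the global margin gives the sharp guarantee that they are the only ones. The two agree in every dimension exactly for sparsemax and for entmax with $\alpha\ge3$.

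Our results do not say that a distant query retrieves its nearest pattern, and the constants in the retrieval time are not explicit. We prove noise-free retrieval from almost every query only for sparsemax. Extending it to the other transformations remains open.

## Appendix A: Preliminaries

Put $F(y)=\Omega(y)/\beta-\frac12\|X^\top y\|^2$. By the definition of $\Omega^*$,
$$E(q)=\min_y\big\{F(y)+\tfrac12\|q-X^\top y\|^2\big\}.$$
The minimum is attained at $y=\hat y_\Omega(\beta Xq)$, which we call the *weights* of $q$. Consequently,
$$E(X^\top y)\le F(y),\qquad E(T(q))\le E(q)-\tfrac12\|T(q)-q\|^2. \tag{2}$$
At a stationary point $q$ with weights $y$, we have $E(q)=F(y)$. The energy is continuous and coercive, and $T$ is continuous with bounded range. All of this also holds for SparseMAP.

For entmax and normmax, write $a=\alpha-1$, $P=\sum_iy_i^\alpha$ and $W=P^{a/\alpha}$. On the support $S$ of $y$, the gradient $g$ and Hessian $H$ of $\Omega$ are as follows, with powers taken entrywise:
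$$\text{entmax:}\quad g=y^a/a,\qquad H=\operatorname{diag}(y^{a-1});$$
$$\text{normmax:}\quad g=y^a/W,\qquad H=\frac aW\Big(\operatorname{diag}(y^{a-1})-\frac{y^a(y^a)^\top}{P}\Big).$$
For normmax, $Hy=0$. The optimality conditions say that $y=\hat y_\Omega(\theta)$ if and only if, for some $\mu$,
$$\theta_i-g_i=\mu\quad(i\in S),\qquad \theta_j\le\mu\quad(j\notin S). \tag{3}$$
Since $0<g_i\le m$ on $S$, a score at least $m$ below the maximum has zero weight.

**Lemma 1 (Absorption).** *Suppose that $E$ has finitely many local minima, and that $T$ is constant on the closed $\epsilon$-ball around each. Then the noisy iteration is almost surely absorbed at a local minimum. The absorption time has an exponential tail, uniformly in the query.*

*Proof.* Local minima are fixed points, so they are absorbing. Call $q$ *good* if some finite sequence of perturbations of norm less than $\epsilon$ takes it to a local minimum.

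Append a zero perturbation to such a sequence. By continuity, all nearby starting points and all nearby sequences then end exactly at the same minimum. So the good set is open. Moreover, each good point has a neighborhood from which absorption within a fixed number of steps has probability bounded below.

Suppose the closed set of points that are not good is nonempty. Then $E$ attains its minimum over this set at some $q$. For $\|\xi\|<\epsilon$, the point $T(q+\xi)$ is not good, so
$$E(q)\le E(T(q+\xi))\le E(q+\xi).$$
Thus $q$ is a local minimum and hence good, a contradiction.

By compactness of the closure of the range of $T$, there are $k$ and $\rho>0$ such that, from any point of that range, absorption within $k$ steps has probability at least $\rho$. The Markov property completes the proof. ∎

**Lemma 2 (Trapping).** *Let $q$ be a stationary point that is not a pattern. Suppose the inequalities in (3) are strict, and $\beta\|X^\top v\|^2<v^\top Hv$ for all nonzero zero-sum $v$ supported on $S$. Then $q$ is a spurious minimum, and global exactness fails at all small levels.*

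*Proof.* By the implicit function theorem applied to (3), the map $T$ is $C^1$ near $q$. Its Jacobian at $q$ is $\beta X_S^\top H_0^+X_S$, where $H_0^+$ is the pseudoinverse of the compression of $H$ to zero-sum vectors. By hypothesis, this symmetric matrix has norm less than one. Hence $\nabla^2E(q)\succ0$.

Also, $T$ is $\rho$-Lipschitz with $\rho<1$ on some ball $B(q,2\eta)$ containing no pattern. For $\epsilon\le(1-\rho)\eta$, the noisy iteration never leaves $B(q,\eta)$. ∎

## Appendix B: Stable Mixtures

**Lemma 3.** *Assume $\Delta>0$. Let $q$ be stationary, with weights $y$ whose support $S$ has size $n\ge2$. Let $r$ be the affine dimension of $\{x_i:i\in S\}$. If*
$$\beta\|X^\top v\|^2\le v^\top Hv\quad\text{for all zero-sum $v$ supported on }S, \tag{4}$$
*then $\beta\Delta\le\kappa_r$.*

We prove the lemma in the rest of this appendix. Rescale so that $\beta=1$, and put $b=\Delta$. All indices range over $S$, and $p=y_1<1$ is the largest weight. Note that $\|x_i-x_j\|^2\ge2b$ for $i\ne j$.

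We have $x_i^\top(x_i-q)=\sum_jy_jx_i^\top(x_i-x_j)\ge b(1-y_i)$. By (3), $q^\top(x_i-q)=g_i-y^\top g$. Subtracting gives
$$\|x_i-q\|^2\ge b(1-y_i)-(g_i-y^\top g). \tag{5}$$
Together with (4) for $v=e_1-y$, this yields
$$b(1-p)\le g_1-y^\top g+(e_1-y)^\top H(e_1-y). \tag{6}$$

### B.1 Entmax

Let $\zeta=(1-p)^{-1}\sum_{i\ne1}y_i^\alpha$, so that $\zeta\le p^a$ and $p^a-P=(1-p)(p^a-\zeta)$. The right side of (6) is $(p^a-P)/a+p^{a-1}-2p^a+P$. Dividing by $1-p$ gives
$$b\le p^{a-1}+(1/a-1)(p^a-\zeta). \tag{7}$$

**Case $a\ge1$.** If $n\ge3$, two weights $y_i,y_j$ are at most $1/2$. Taking $v=e_i-e_j$ in (4) gives $2b\le y_i^{a-1}+y_j^{a-1}\le2\lambda_2$.

If $n=2$, then $\zeta=z^a$ with $z=1-p$. The right side of (7) has derivative $(a-1)z(p^{a-2}-z^{a-2})$ in $p$, so it is monotone on $[1/2,1]$. Its endpoint values are $\lambda_2$ and $m$.

**Case $a<1$.** Put $s_i=y_i^{1-a}$, $\sigma=\sum_is_i$ and $\bar x=\sigma^{-1}\sum_is_ix_i$. Let
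$$A=\sum_is_i(x_i-\bar x)(x_i-\bar x)^\top .$$
For any $w$, the vector with entries $v_i=s_i(x_i-\bar x)^\top w$ is zero-sum. It satisfies $X^\top v=Aw$ and $v^\top Hv=w^\top Aw$. So (4) gives $A^2\preceq A$, and the eigenvalues of $A$ lie in $[0,1]$. Since $A$ has rank $r$,
$$r\ge\operatorname{tr}A=\frac1{2\sigma}\sum_{i,j}s_is_j\|x_i-x_j\|^2\ge b\Big(\sigma-\frac{\sum_is_i^2}{\sigma}\Big)\ge b\sum_{i\ne1}y_i^{1-a}\ge\frac{b(1-p)}\zeta .$$
The last step is Cauchy-Schwarz.

Suppose $b\ge\lambda:=(r+1)^{1-a}$, since otherwise we are done. Then $p^a\ge\zeta\ge\lambda(1-p)/r$. As $p^a/(1-p)$ is increasing, this forces $p\ge1/(r+1)$. By (7),
$$b\le f(p):=p^{a-1}+(1/a-1)\big(p^a-\lambda(1-p)/r\big).$$
Now $f''(p)=(1-a)p^{a-3}\big(2-a-(1-a)p\big)>0$, while $f(1/(r+1))=\lambda$ and $f(1)=m$. Hence $b\le\max\{\lambda,m\}=\kappa_r$.

### B.2 Normmax

In this subsection, $c=1/\alpha$. Put $s_i=Wy_i^{1-a}/a$ and $A=\sum_is_i(x_i-q)(x_i-q)^\top$.

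Given $w$, let $u_i=s_i(x_i-q)^\top w$ and $v=u-(\mathbf 1^\top u)y$. Then $v$ is zero-sum and $X^\top v=Aw$. Since $Hy=0$,
$$v^\top Hv=u^\top Hu\le\sum_iu_i^2/s_i=w^\top Aw.$$
As before, (4) gives $\operatorname{tr}A\le r$.

By Cauchy-Schwarz, $\sum_is_i(g_i-y^\top g)=(1-P\sum_iy_i^{1-a})/a\le0$. Summing (5) with weights $s_i$ therefore gives
$$r\ge\frac{bW}a\sum_iy_i^{1-a}(1-y_i). \tag{8}$$
We will use that $t\mapsto(t-1)t^{-c}$ is increasing for $t\ge1$.

**Case $a\ge1$.** The function $t^{1-a}(1-t)$ has second derivative $(a-1)t^{-a-1}(a+(2-a)t)\ge0$ on $(0,1]$. So the sum in (8) is at least $n^{a-1}(n-1)$. Also $W\ge n^{-a^2/\alpha}$ and $n\ge r+1$. Thus
$$r\ge\frac ba(n-1)n^{-c}\ge\frac ba\,r(r+1)^{-c},$$
which says that $b\le\lambda_{r+1}$.

**Case $a<1$.** We may assume $b>1=m$. Set
$$\tau=P/p^\alpha>1,\qquad k=p^a/P\ge1,\qquad \gamma=b/(a\tau^c).$$
Then $k\tau=1/p$ and $bW=a\gamma\tau p^a$. The goal $b\le\lambda_{r+1}$ becomes
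$$\gamma^\alpha\tau\le r+1. \tag{9}$$
Inequality (6) reads $bW(1-p)\le p^a-P+ap^{a-1}(1-p^\alpha/P)$. In the new variables, this is
$$\gamma(k\tau-1)\le(k-1)/a+k^2(\tau-1). \tag{10}$$
Since $b>1$, we have $1/a<\gamma\tau^c\le\gamma(1+c(\tau-1))$. Substituting in (10) and dividing by $\tau-1$ gives $\gamma((1-c)k+c)\le k^2$. By the weighted AM-GM inequality,
$$\gamma\le k^{1+c}\le k^2. \tag{11}$$
Four subcases cover all possibilities.

*(i) $a\le1/3$.* Since $\sum_iy_i^{2-a}\le p^{1-a}$, the sum in (8) is at least $\sum_{i\ne1}y_i^{1-a}$. By Cauchy-Schwarz, this is at least $(1-p)^2/(P-p^\alpha)$. Writing $k\tau-1=k(\tau-1)+(k-1)$, we obtain
$$r\ge\gamma\frac{(k\tau-1)^2}{k(\tau-1)}\ge\gamma(k\tau+k-2).$$
Bernoulli's inequality and $a\tau k^2\ge a\gamma\tau^c>1$ give
$$(k-k^{2a})\tau\ge(1-2a)(k-1)\tau\ge a\tau(k-1)\ge(k-1)/k^2.$$
Using $\gamma\le k^2$, and then $k+1/k\ge2$,
$$\gamma^a\tau-1/\gamma\le k^{2a}\tau-k^{-2}\le k\tau-1/k\le k\tau+k-2.$$
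Multiplying by $\gamma$ proves (9).

*(ii) $a>1/3$ and $\gamma\le k^{1/a}$.* Let $\nu=P^{-1/a}=k^{\alpha/a}\tau$, so that $\gamma^\alpha\tau\le\nu$. We may assume $\nu>r+1$.

The function $f(t)=t^{-1}-t^{\ell}$, with $\ell=1/a-1\in(0,2)$, is convex on $(0,1]$ because $\ell(\ell-1)\le2$. The sum in (8) equals $\sum_iy_if(y_i^a)$, which is at least $f(P)=(1-1/\nu)/P$ by Jensen's inequality. Therefore
$$r\ge\frac ba(\nu-1)\nu^{-c}\ge\frac ba\,r(r+1)^{-c},$$
which proves (9).

*(iii) $\gamma>k^{1/a}$ and $r\ge2$.* By (11), $k>1$ and $1/a<1+c$. The latter says that $a/(1-a)>\alpha$. Rewrite (10) as
$$(\gamma-k)(k\tau-1)\le(k-1)(1/a-k).$$
Bernoulli's inequality gives $\gamma-k>(k-1)(1/a-1)$. It follows that
$$k\tau<2-\frac a{1-a}(k-1)<2-x,\qquad\text{where } x=\alpha(k-1).$$
By (11) again, $\gamma^\alpha\tau\le k^\alpha\cdot k\tau<e^x(2-x)\le e<3\le r+1$.

*(iv) $r=1$.* Since $\Delta>0$, every pattern is a vertex of the convex hull of the patterns, so $n=2$. Let $z=1-p$ and $\omega(p)=\|(p,z)\|_\alpha$. Then (6) says
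$$b\le\chi(p):=\omega'(p)+(1-p)\omega''(p),\qquad\text{where }\omega''(p)=a(pz)^{a-1}P^{c-2}.$$
We have $\chi'=(1-p)\omega'''$ and
$$(\log\omega'')'=(1-a)\frac{p-z}{pz}-(2a+1)\frac{p^a-z^a}{P}.$$
With $p/z=e^{2s}$ and $s>0$, the sign of $\chi'$ is therefore the sign of
$$1-a-\frac{(2a+1)\sinh(as)}{2\sinh(s)\cosh(\alpha s)} .$$
This expression increases with $s$, because $\sinh(as)/\sinh(s)$ decreases when $a<1$. So $\chi'$ can change sign only from negative to positive. Hence $\chi$ is bounded by the larger of its endpoint values, $\chi(1/2)=\lambda_2$ and $\chi(1^-)=1$.

This completes the proof of Lemma 3. ∎

## Appendix C: Proofs of the Propositions

### C.1 Proof of Proposition 1

Since $\beta\Delta>m$, the map $T$ equals $x_i$ near $x_i$. There $\nabla E(q)=q-x_i$, so each pattern is a strict local minimum.

Let $q$ be any other stationary point. Its weights $y$ have support of size at least two. Since $\kappa_r$ is nondecreasing in $r$, Lemma 3 shows that (4) fails for some $v$. By (3), $\nabla F(y)^\top v=0$. Hence, by (2),
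$$E(q+tX^\top v)\le F(y+tv)=E(q)-\frac{t^2}{2\beta}\big(\beta\|X^\top v\|^2-v^\top Hv\big)+o(t^2).$$
Thus $q$ is a strict saddle, which proves part 1. Part 2 follows from (1) and Lemma 1.

For sharpness, suppose first that $b<\lambda_n$ for some $2\le n\le r+1$. Take the centered regular simplex in $\mathbb R^r$ with $n$ vertices and Gram matrix $(b/\beta)(I-\mathbf 1\mathbf 1^\top/n)$. Then $\beta\Delta=b$, and $q=0$ is stationary with uniform weights. Every nonzero zero-sum $v$ satisfies $\beta\|X^\top v\|^2=b\|v\|^2<\lambda_n\|v\|^2$, so Lemma 2 applies.

Otherwise $b<m$. Take the patterns $\pm x$ with $2\beta\|x\|^2=b$. Neither is stationary, so a global minimizer of $E$ is spurious. By continuity, $T(x_i+\xi)\ne x_i$ for small $\xi$, so the noisy iteration cannot stay at a pattern. ∎

### C.2 Proof of Proposition 2

By (2), the step lengths tend to zero, so all accumulation points are stationary. If one of them is a pattern, the orbit enters the neighborhood on which $T$ equals that pattern. Part 1 now follows from Proposition 1.

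For part 2, let $\Sigma$ be the sphere. For a nonempty set $S$ of indices, let $\bar x_S$ be the mean of its patterns, and put
$$A_S=\beta\sum_{i\in S}(x_i-\bar x_S)(x_i-\bar x_S)^\top,\qquad \ell_{S,j}(q)=|S|^{-1}+\beta(x_j-\bar x_S)^\top q.$$
By (3), the weights of $q$ have support $S$ if and only if $\ell_{S,j}(q)>0$ exactly for $j\in S$. In that case $T(q)=\bar x_S+A_Sq$.

We establish three almost sure properties. We use that a nonzero analytic function on a connected analytic manifold vanishes only on a null set.

**(a)** *Each $I-A_S$ is invertible, and $q_S=(I-A_S)^{-1}\bar x_S$ satisfies $\ell_{S,j}(q_S)\ne0$ for all $j$.*

After clearing denominators, these conditions say that finitely many polynomials on $\Sigma^N$ do not vanish. They all hold when the patterns coincide, so they hold almost surely.

**(b)** *For $|S|=n\ge2$, the set $Z_n\subset\Sigma^n$ on which the top eigenvalue of $A_S$ is multiple has codimension at least two.*

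The set $Z_n$ is closed and semialgebraic. We use induction on $n$. The set $Z_2$ is the diagonal, of codimension $D-1\ge2$.

Fix a configuration outside $Z_n$, with matrix $A$, mean $\bar x$, and top eigenpair $(\lambda,\psi)$. Adding a point $\bar x+v$ changes $A$ to $A+\beta'vv^\top$, where $\beta'=\beta n/(n+1)$. If the new top eigenvalue is multiple, interlacing forces it to equal $\lambda$. Then
$$v\perp\psi,\qquad \beta'v^\top(\lambda I-A)^{-1}v=1,$$
with the inverse taken on $\psi^\perp$. So the new point lies on a connected ellipsoid of dimension $D-2$ centered at $\bar x$.

This ellipsoid meets $\Sigma$ in dimension at most $D-3$, unless it is contained in $\Sigma$. Containment gives $\|\bar x+v\|=\|\bar x-v\|$ for all such $v$, and hence $\bar x\in\mathbb R\psi$.

The condition $\bar x\in\mathbb R\psi$ has codimension at least one. For $n=2$ it forces $\bar x=0$. For $n\ge3$ it forces $A\bar x\wedge\bar x=0$, which fails when $x_1=Me_1$ and the other points equal $Me_2$.

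Adding base and fiber dimensions over $Z_n$, over this exceptional set, and over the remaining configurations proves (b) for $n+1$.

**(c)** *Let $\psi_S$ be a unit top eigenvector of $A_S$. Then $\psi_S^\top A_{S_{t-1}}\cdots A_{S_0}\ne0$ for every $t$ and all sets $S,S_0,\dots,S_{t-1}$ of size at least two.*

By (b), the configurations for which the top eigenvalue of $A_S$ is simple form a connected open set of full measure. On it, $\psi_S\psi_S^\top A_{S_{t-1}}\cdots A_{S_0}$ is analytic.

Take $x_i=M(\cos i\eta,\sin i\eta,0,\dots,0)$ and let $\eta\to0$. For every $S'$ of size at least two, $\eta^{-2}A_{S'}$ tends to a positive multiple of $e_2e_2^\top$. So the analytic function is not identically zero. There are countably many choices of sets, which proves (c).

**Conclusion.** Assume (a), (c) and $\beta\Delta>1$. Consider an orbit that never reaches a pattern, so that all its supports have size at least two. It is bounded, its steps tend to zero, and by (a) there are finitely many stationary points. It therefore converges to some $q_S$ whose weights have support $S$, with $|S|\ge2$.

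By (a), the support is $S$ throughout a neighborhood of $q_S$. So $q^{(t+1)}-q_S=A_S(q^{(t)}-q_S)$ for large $t$. For distinct $i,j\in S$, we have $A_S\succeq\frac\beta2(x_i-x_j)(x_i-x_j)^\top$. The top eigenvalue of $A_S$ is thus at least $\beta\Delta>1$, and convergence forces
$$\psi_S^\top(q^{(t)}-q_S)=0$$
for large $t$. Given the supports $S_0,\dots,S_{t-1}$, this is an affine equation in $q^{(0)}$, and its linear part is nonzero by (c). There are countably many such equations. ∎

### C.3 Proof of Proposition 3

We use the standard bound $\frac12\sin^{D-1}\phi$ on the normalized measure of a cap of angular radius $\phi\le\pi/2$. A union bound gives
$$\mathbb P(\beta\Delta\le\kappa_D)\le\tfrac14N^2\sin^{D-1}\phi .$$
This proves part 1. Since $\sin^2\phi\le2\kappa_D/(\beta M^2)$, it also proves the first claim of part 2 for any $C>2e^{4R}$.

For the second claim, rescale to $M=1$ and put $d=D-1$. We will find $n$ patterns that are balanced around a common direction, with no other pattern near that direction. Below, $C_1,C_2,\dots$ do not depend on $n$, $D$ or $\beta$, and $D$ is large.

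**Step 1: sums of random unit vectors.** Let $w_1,w_2,\dots$ be independent uniform unit vectors in $\mathbb R^d$. Put $U_j=w_1+\dots+w_j$ and $G(z)=e^{-d\|z\|^2/4}$. For even $n\le d$, put $Q=\mathbb E\,G(U_n)$. We claim that, for $0\le j\le n$,
$$\sup_z\mathbb E\sqrt{G(z+U_j)}\le\Big(\frac6{j+1}\Big)^{d/2},\qquad Q\ge(C_1n)^{-d/2},\qquad \sup_z\mathbb E\,G(z+U_j)\le Q^{j/n}. \tag{12}$$

For the first bound, the standard inequality $\mathbb Ee^{z^\top w_1}\le e^{\|z\|^2/(2d)}$ gives
$$\mathbb Ee^{-dt\|z+w_1\|^2/2}\le e^{-dt/2}\,e^{-d(t-t^2)\|z\|^2/2}.$$
Iterating with $t_0=1/4$ and $t_{i+1}=t_i-t_i^2$ yields the bound $\exp(-\frac d2\sum_{i<j}t_i)$. Since $1/t_{i+1}\ge1/t_i+1$,
$$\log(1+j/4)\le\log(t_0/t_j)\le\sum_{i<j}(t_i+t_i^2)\le\sum_{i<j}t_i+\tfrac14 .$$
The first bound follows because $4e^{1/4}<6$.

For the second, $U_n$ has the law of the difference of two independent copies of $U_{n/2}$. Each lies in the ball of radius $\sqrt n$ with probability at least $1/2$. That ball can be partitioned into at most $(3\sqrt n)^d$ sets of diameter at most $2$. By Cauchy-Schwarz, $\mathbb P(\|U_n\|\le2)\ge\frac14(3\sqrt n)^{-d}$, and $G(U_n)\ge e^{-d}$ on this event.

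For the third, write $G(z)=\mathbb Ee^{i\eta^\top z}$ with $\eta$ Gaussian, and let $\varphi$ be the characteristic function of $w_1$, which is real. Then
$$\mathbb E\,G(z+U_j)\le\mathbb E|\varphi(\eta)|^j\le(\mathbb E\varphi(\eta)^n)^{j/n}=Q^{j/n}.$$

Let $\mathcal A$ be the event that $\|U_n\|\le L$ and that the matrix with rows $w_1,\dots,w_n$ has operator norm at most $L$. If this norm exceeds $L$, one of the two halves of the matrix has norm above $L/2$. Using $1/4$-nets, each half does so with probability at most $9^{2d}e^{-dL^2/32}$. Integrating out the other half with (12) gives
$$\mathbb E[G(U_n);\mathcal A^c]\le e^{-dL^2/8}(6/n)^{d/2}+2\cdot9^{2d}e^{-dL^2/32}(12/n)^{d/2}.$$
We fix an absolute constant $L$ so large that $\mathbb E[G(U_n);\mathcal A]\ge Q/2$, and put $\Lambda=(L+1)^2$.

**Step 2: parameters.** On $\mathcal V=\{y\in\triangle_n:\|y-\mathbf 1/n\|\le1/(2n)\}$, all coordinates lie in $[1/(2n),2/n]$. The formulas of App. A give a constant $c_1=c_1(\alpha)>0$ such that, on $\mathcal V$,
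$$v^\top Hv\ge c_1\lambda_n\|v\|^2\ \text{ for zero-sum }v,\qquad y^\top g\le2\lambda_n/(an).$$
For normmax, use $v^\top Hv=\frac aW\min_t\sum_iy_i^{a-1}(v_i-ty_i)^2$ and $\min_t\|v-ty\|^2\ge\frac12\|v\|^2$.

Let $n$ be the least positive even integer with $c_1\lambda_n\ge6\Lambda\beta$. Here $\lambda_n$ is a multiple of a power of $n$ with exponent in $(0,1)$. So for any prescribed $n_0\ge4$, we can choose $C$ and $c$ such that $C\le\beta\le c\kappa_D$ implies $n_0\le n\le d/24$. Minimality gives $c_1\lambda_n\le12\Lambda\beta$. Hence $y^\top g/\beta\le K/n$ on $\mathcal V$, where $K=24\Lambda/(ac_1)$.

Define $h_0>0$ by $N(1-h_0^2)^{d/2}=1/D$, so that $h_0\to\sqrt{1-e^{-2R}}$. Put $h=h_0+K/(h_0n)$, which is bounded away from $1$ when $n_0$ is large.

For a unit vector $u$, let $\pi_0$ be the measure of the slab $\{x:h\le u^\top x\le h+D^{-2}\}$. For large $D$, the density of $u^\top x$ at $t$ is at least $(1-t^2)^{d/2}$. Therefore
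$$N\pi_0\ge D^{-3}e^{-C_2d/n}. \tag{13}$$

**Step 3: balanced tuples give spurious minima.** Write $x_i=t_iu+\sqrt{1-t_i^2}\,w_i$, with $w_i$ a unit vector in $u^\perp$. Call an $n$-set $I$ *balanced for $u$* if its patterns lie in the slab and its $w_i$ satisfy $\mathcal A$.

For such a set, the components of the patterns orthogonal to $u$ form a matrix of norm at most $L$. Their sum has norm at most $L+O(nD^{-2})\le L+1$. For zero-sum $v$, we also have $|u^\top X_I^\top v|\le\sqrt nD^{-2}\|v\|\le\|v\|/n$. With $\bar x_I$ the mean of the patterns in $I$, it follows that
$$\|X_I^\top v\|^2\le\Lambda\|v\|^2,\qquad |\bar x_I^\top X_I^\top v|\le\Lambda\|v\|/n.$$

Regard $\mathcal V$ as a set of weights on $I$. Then $F$ is $5\Lambda$-strongly convex on $\mathcal V$, and its tangential gradient at the center has norm at most $\Lambda/n$. Its minimizer $y$ over $\mathcal V$ is thus within $1/(5n)$ of the center, so it is interior.

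The point $q_I=X_I^\top y$ depends only on the patterns in $I$. It satisfies $h\le\|q_I\|<1$, as the patterns are almost surely distinct. The equalities in (3) hold on $I$, with
$$\mu/\beta=\|q_I\|^2-y^\top g/\beta\ge\|q_I\|^2-K/n\ge h_0\|q_I\|.$$
Call $I$ *blocked* if $x_j^\top q_I\ge h_0\|q_I\|$ for some $j\notin I$. Given the patterns in $I$, this has probability at most $1/D$, by the cap bound. If $I$ is balanced and not blocked, then $q_I$ is stationary and Lemma 2 applies to it.

**Step 4: balanced tuples exist.** With $u$ uniform on the sphere, define
$$\Psi_I=\mathbb E_u\Big[G\Big(\sum_{i\in I}w_i\Big)\,\mathbf 1\{I\text{ is balanced for }u\}\Big],\qquad Z=\sum_{|I|=n}\Psi_I .$$
For fixed $u$, the $t_i$ and $w_i$ are independent, so $\mathbb E\Psi_I\ge\pi_0^nQ/2$.

Fix $k\ge1$ of the patterns in $I$, and let $s$ be their sum. If some completion is balanced for $u$, then $u^\top s\ge kh$, and the component of $s$ orthogonal to $u$ has norm at most
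$$\ell_k=\min\{L\sqrt k,\ (2L+1)\sqrt{n-k+1}\}.$$
This confines $u$ to a cap of measure at most $(1+k^2h^2/\ell_k^2)^{-d/2}$. Hence the conditional expectation of $\Psi_I$, given these $k$ patterns, is at most $2\pi_0^{-k}\rho_k\,\mathbb E\Psi_I$, where
$$\rho_k=Q^{-1}\,(1+k^2h^2/\ell_k^2)^{-d/2}\,\sup_z\mathbb E\,G(z+U_{n-k}).$$

If $k\le n/2$, Bernoulli's inequality gives $1+kh^2/L^2\ge(1+nh^2/(2L^2))^{2k/n}$. With the second and third bounds in (12),
$$\rho_k\le(C_1n)^{dk/(2n)}\Big(\frac{nh^2}{2L^2}\Big)^{-dk/n}\le(C_3/n)^{dk/(2n)}.$$
If $k>n/2$, the first and second bounds in (12) give, provided $n_0\ge C_3$,
$$\rho_k\le\Big(C_1n\cdot\frac6{n-k+1}\cdot\frac{4(2L+1)^2(n-k+1)}{n^2h^2}\Big)^{d/2}\le(C_3/n)^{d/2}\le(C_3/n)^{dk/(2n)}.$$

Two independent uniform $n$-sets share exactly $k$ indices with probability at most $(n^2/N)^k$. Disjoint sets contribute independent terms to $Z$. Using (13), we obtain
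$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le2\sum_{k=1}^n\vartheta^k,\qquad \vartheta=\frac{n^2}{N\pi_0}(C_3/n)^{d/(2n)}\le D^5(C_4/n)^{d/(2n)}.$$
Take $n_0\ge C_4^2$. Since $(\log n)/n$ decreases for $n\ge3$, and $n\le d/24$,
$$\vartheta\le D^5n^{-d/(4n)}\le D^5(d/24)^{-6}\to0 .$$
So $Z>\mathbb EZ/2$ with probability tending to one.

By Step 3, the contribution of blocked sets to $Z$ has expectation at most $\mathbb EZ/D$. By Markov's inequality, it is below $\mathbb EZ/2$ with probability tending to one. When both events occur, some balanced set is not blocked, and Lemma 2 completes the proof. ∎

### C.4 Proof of Proposition 4

Let $q$ be a local minimum of $E$, with weights $y$. For feasible $y'$ near $y$, inequality (2) gives
$$F(y')\ge E(X^\top y')\ge E(q)=F(y).$$
So $y$ is a local minimum of $F$. By hypothesis, $F$ is strictly concave along every edge direction.

If $y$ were in the relative interior of a face of positive dimension, it could move both ways parallel to an edge of that face. This contradicts strict concavity. Hence $y\in\mathcal Y$, and $q=X^\top y$ is an association.

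For each edge $[y,y']$, local minimality and strict concavity give $\nabla F(y)^\top(y'-y)>0$. Equivalently, $(\beta Xq-y)^\top(y'-y)<0$. These finitely many inequalities persist for queries near $q$. The edges at $y$ generate its cone of feasible directions, so SparseMAP returns $y$ at all those queries.

Thus $T$ is constant near each of the finitely many local minima, and Lemma 1 applies. ∎
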